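# When Can Almost Every User Be De-anonymized? A Spectral Criterion for Matching the Statistics of Independent Users

Claude

*Autonomous unpublished manuscript*

***Abstract*— Anonymized summary statistics, such as histograms, can be linked to their owners by an adversary who holds a second, labeled set of statistics. We determine exactly when such an attack can identify all but a vanishing fraction of $K\to\infty$ users. The users are independent, almost all of them appear in the labeled set, and the adversary knows the joint law $P$ of a user's two records. This law is an arbitrary distribution on a finite set and may change with $K$. We prove that the attack is possible if and only if, after a vanishing amount of probability is discarded from $P$, the singular values of the matrix $[\sqrt{P(x,y)}]$ satisfy $K\sigma_1^2\le 1+o(1)$ and $K\sum_j\sigma_j^4=o(1)$. We prove a corresponding criterion for users with arbitrary, individually known distributions. In both models a minimum weight matching succeeds whenever any attack does. As a consequence, joint matching can identify almost everyone only if the best attack on a single user already has asymptotic accuracy at least $1-1/e$ in the first model and at least $1/2$ in the second. Both constants are attained.**

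## I. Introduction

Removing names from a dataset often fails to protect the people in it. Movie ratings [1] and mobility traces [2] can be traced to individuals with little outside information. Unnikrishnan and Naini [3] showed that the danger remains when each trace is reduced to a histogram. Their adversary holds a second, labeled histogram for each of $K$ users and links the two sets by a minimum weight matching. Following Gutman [4], they proved that a version of this test with a rejection option is optimal when the number of users and the alphabet are fixed and the traces become long.

Their experiments lie far from that limit. They involve more than a thousand users and a comparable number of locations, and a constant fraction of the users are mismatched. They also show that users expose one another: on one dataset, matching everyone jointly gave 70.5% accuracy, while matching one user at a time gave 53.5%. Two questions arise. Which statistics allow a large population to be de-anonymized almost completely? And how well hidden can each user appear, when attacked alone, in a population that joint matching exposes?

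We answer both questions for independent users and an adversary who knows the statistical model. We make no assumption on the alphabet size, the trace lengths, the dependence within a trace, or the form of the distributions. There turn out to be exactly two obstacles to de-anonymization: pairs of users who can be exchanged, and long chains of users who can each be mistaken for the next. After a vanishing amount of probability is discarded, the two are measured by two norms of one matrix.

The fixed-population theory of [3] was developed further in [5]–[7]. For growing populations, [8] gives scaling laws for parametric users, and [9] compares the growth rate of the population with a mutual information. Cullina, Mittal and Kiyavash [10] introduced the matrix $[\sqrt{P(x,y)}]$ into this problem. They showed that $K^2\sum_j\sigma_j^4\to0$ suffices for matching every user, with a converse that is tight in the exponent for product laws. Thresholds for Gaussian records were obtained in [11]–[13], and multi-view extensions in [14], [15]. Carey et al. [16] compared the single-user and joint attacks and gave an example with accuracies $3/4$ and $7/8$.

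The closest earlier result concerns the planted matching model, where the edge weights of a bipartite graph are independent, with one law on the true edges and another on the rest. Building on [17], Ding, Wu, Xu and Yang [18] proved the threshold conjectured in [19] for the sparse model and for a class of dense models. Our edge weights may be strongly dependent, and our users may all be different. To our knowledge, no necessary and sufficient condition for almost complete recovery was known in this generality.

Like [18], our converse finds many alternating paths with controlled partial weights by a second moment argument. In [18] these paths are then joined into cycles using a reserve of independent edges, which is not available here. We show that the paths need not be joined. A likelihood ratio identity bounds the total weight of systems of open paths in terms of the weight of perfect matchings.

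Section II states the problem. Section III gives the attack and the main theorem, and Section IV evaluates them on examples. Section V concludes, and the proofs are in the appendix.

*Notation:* We write $[K]=\{1,\dots,K\}$ and $(K)_u=K(K-1)\cdots(K-u+1)$. For a matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, we put $\|\cdot\|=\sigma_1$, $\|\cdot\|_F^2=\sum_j\sigma_j^2$ and $\|\cdot\|_4^4=\sum_j\sigma_j^4$. Vector norms are Euclidean. Inequalities between vectors, and square roots of vectors, are entrywise. The permanent is denoted by $\operatorname{per}$ and an indicator by $\mathcal I\{\cdot\}$. Logarithms are natural.

## II. Problem Statement

Let $\pi$ be a uniformly random permutation of $[K]$. We consider two models.

In the *population model*, $P$ is a distribution on a finite set $\mathsf X\times\mathsf Y$ with positive marginals $P_X$ and $P_Y$. User $k$ has an anonymized record $x_{\pi(k)}$ and a labeled record $y_k$. These $K$ pairs are i.i.d. with law $P$ and independent of $\pi$. The adversary knows $P$ and observes $x_1,\dots,x_K$ and $y_1,\dots,y_L$, where $L\le K$.

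The setting of [3] takes this form when each user's unknown distribution is drawn from a common prior, and the two records are the histograms of two independent strings from that distribution. Markov traces, unequal lengths and noise added separately to each record are also covered. The adversary is not told any user's distribution. Impossibility results in this model apply equally to tests that do not use $P$, such as that of [3].

In the *profile model*, the adversary knows arbitrary distributions $q_1,\dots,q_K$ on a finite set $\mathsf Y$. Given $\pi$, the records $y_k\sim q_{\pi(k)}$ are independent, and the adversary observes $y_1,\dots,y_L$. Here the profiles carry the names and the records are anonymous, as in [8], [16]. Conditionally on $x_1,\dots,x_K$, the population model is a profile model with $q_i=P(\cdot\,|\,x_i)$.

In either model, let

$$\alpha_L=\max\ \Pr\{\widehat\pi(1)=\pi(1)\},$$

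where the maximum is over all estimators based on the observations. By symmetry, $\alpha_L$ is also the largest expected fraction of $\pi(1),\dots,\pi(L)$ that can be guessed correctly. It is nondecreasing in $L$. The single-user attack has accuracy $\alpha_1$ and the joint attack has accuracy $\alpha_K$.

All limits are taken along an arbitrary sequence of instances with $K\to\infty$. The sets and the distributions may change freely along the sequence. We ask when $\alpha_L\to1$.

## III. Proposed Solution

Events that affect a vanishing fraction of the users should not enter the answer, so we allow them to be discarded. In the population model, a *trimming* is a function $P'$ with $0\le P'\le P$ and total mass $1-\delta$, where $\delta\to0$. Let $T$ be the matrix with entries $T(x,y)=\sqrt{P'(x,y)}$. We call the trimming *admissible* if

$$\limsup K\|T\|^2\le1\qquad\text{and}\qquad K\|T\|_4^4\to0. \tag{1}$$

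In the profile model, a trimming is a family $0\le q_i'\le q_i$ with average mass $1-\delta$, where $\delta\to0$. Let

$$B_{ik}=\sum_y\sqrt{q_i'(y)q_k'(y)}\quad(i\ne k),\qquad B_{ii}=0, \tag{2}$$

be its matrix of Bhattacharyya coefficients. We call the trimming admissible if

$$\limsup\|B\|\le1\qquad\text{and}\qquad\|B\|_F^2=o(K). \tag{3}$$

In each of (1) and (3), the first condition controls long chains of confusions and the second controls exchanges between two users.

A trimming defines an attack. In the population model, first put $q_i'(y)=P'(x_i,y)/P_X(x_i)$. Define

$$s_i(y)=\frac{\sqrt{q_i'(y)}}{\sum_k\sqrt{q_k'(y)}},\qquad m=K-L+\lfloor\sqrt\delta K\rfloor+1,$$

with $0/0=0$. Form the bipartite graph between the observed records $y_1,\dots,y_L$ and the indices $i\in[K]$, with weight $-\log s_i(y_k)$ on the edge between $y_k$ and $i$. The attack outputs a minimum weight matching among those with exactly $K-m$ edges. Given the weights, this takes time polynomial in $K$.

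*Proposition 3.1:* In either model, if $L/K\to1$ and the trimming is admissible, then the expected fraction of records that this attack matches correctly tends to one. □

The converse rests on the following lemma. It treats the confusions that involve boundedly many users with comparable likelihoods.

*Lemma 3.2:* Fix an integer $D\ge2$ and consider profile models with $\alpha_K\to1$. For each $y$, let $\mathcal C(y)\subset[K]$ be a set of at most $D$ indices such that $0<q_k(y)\le Dq_i(y)$ for all $i,k\in\mathcal C(y)$. Define $B$ by (2) with $q_i'(y)=q_i(y)\mathcal I\{i\in\mathcal C(y)\}$. Then

$$\|B\|_F^2=o(K)\qquad\text{and}\qquad\max_{f\in[0,1]^K}\left(f^{\mathsf T}Bf-\|f\|^2\right)=o(K). \tag{4}$$

□

The main theorem also gives a form of the criterion that involves no search over trimmings. For $0<\tau<1$, let

$$\Lambda(x,y)=\frac{P(x,y)}{P_X(x)P_Y(y)},\qquad T_\tau(x,y)=\sqrt{P(x,y)}\ \mathcal I\{\tau K\le\Lambda(x,y)\le K/\tau\}.$$

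*Theorem 3.3:* Let $K\to\infty$ and $L/K\to1$. In either model, $\alpha_L\to1$ if and only if an admissible trimming exists.

In the population model, this holds if and only if

$$\lim_{\tau\to0}\ \limsup_{K\to\infty}P\{\Lambda<\tau K\}=0 \tag{5}$$

and, for every fixed $\tau\in(0,1)$,

$$K\|T_\tau\|_4^4\to0,\qquad\max_{0\le v\le\sqrt{P_X}}\left(K\|T_\tau^{\mathsf T}v\|^2-\|v\|^2\right)\to0. \tag{6}$$

□

Without trimming, $-\log\|T\|^2$ is the Lapidoth–Pfister information of order $1/2$ between the two records [20]. The first condition in (1) thus requires a smoothed version of this information to be at least $\log K-o(1)$. Comparing $\log\Lambda$ with $\log K$ settles the problem when their difference diverges in probability. The theorem also settles the remaining cases, and Section IV shows that the law of $\Lambda$ cannot decide them.

The criterion answers the second question of the introduction.

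*Corollary 3.4:* Suppose that $\alpha_K\to1$. Then $\liminf\alpha_1\ge1-1/e$ in the population model, and $\liminf\alpha_1\ge1/2$ in the profile model. Both bounds are attained. The first is attained by histograms of conditionally i.i.d. strings, already with strings of length one. □

To go from such an accuracy to almost complete de-anonymization, the adversary must observe almost everyone. This follows from an elementary bound.

*Proposition 3.5:* In either model, for $K\ge2$,

$$1-\alpha_L\ge\frac{K-L}{K-1}(1-\alpha_1).$$

Hence, if $\limsup L/K<1$, then $\alpha_L\to1$ if and only if $\alpha_1\to1$. □

## IV. Evaluation on Examples

Let $\Psi(t)=\int_0^1e^{-ts}\,ds=(1-e^{-t})/t$. This function is convex and decreasing. In the population model, Bayes' rule gives

$$\alpha_1=\frac1K\,\mathsf E\max_{i}\Lambda(x_i,y), \tag{7}$$

where $y\sim P_Y$ and $x_1,\dots,x_K\sim P_X$ are all independent.

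### A. Example One

Let the locations form the grid $\{1,\dots,d\}^d$, with $d\to\infty$. Each user's distribution is uniform on a uniformly chosen axis-parallel line, and each record is one observation from it. Put $N=d^{d-2}$ and $K=\lfloor cN\rfloor$ for a fixed $c>0$.

If $x$ and $y$ differ in exactly one coordinate, then $P(x,y)=d^{-d-2}$ and $\Lambda(x,y)=N$. The only other possibility is $x=y$, which has probability $1/d$ and which we discard. Then $T$ is $d^{-(d+2)/2}$ times the adjacency matrix of a $d(d-1)$-regular graph. A closed walk of length four changes either one coordinate four times or two coordinates twice each, so at most $4d^4$ such walks start at any vertex. Therefore

$$K\|T\|^2\to c,\qquad K\|T\|_4^4\le4c/d^2\to0.$$

In (7), the pairs with $x=y$ contribute at most $1/d$. Hence

$$\alpha_1=\frac NK\left[1-\left(1-\frac{d(d-1)}{d^d}\right)^K\right]+O(1/d)\to\Psi(c).$$

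For $c\le1$, Theorem 3.3 gives $\alpha_K\to1$. For $c>1$, the bound in Corollary 3.4, applied to every subsequence, gives $\limsup\alpha_K<1$. At $c=1$, almost everyone is exposed although $\alpha_1\to1-1/e$.

### B. Example Two

Now let each user stay at one of $N$ locations, chosen uniformly, so that the two records are equal. Again take $K=\lfloor cN\rfloor$. Users at the same location cannot be distinguished, so $\alpha_K=\alpha_1\to\Psi(c)<1$ for every $c>0$. Without trimming, $K\|T\|^2\to c$ as before, but now $K\|T\|_4^4\to c$.

In both examples, $\Lambda=N$ with probability tending to one, and the single-user accuracies have the same limit. For $c\le1$, joint matching exposes almost everyone in the first example and gains nothing in the second.

### C. Example Three

In the profile model, let user $i$ release the unordered pair $\{i,k\}$, where $k$ is a uniformly chosen other user. Each record has two equally likely owners, so $\alpha_1=1/2$. Without trimming, $B_{ik}=1/(K-1)$ for $i\ne k$. Thus $\|B\|=1$ and $\|B\|_F^2\le2$, and so $\alpha_K\to1$. This attains the second bound in Corollary 3.4.

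Planted matching with finitely many weight values is also a profile model. The record of user $i$ is a vector of independent weights, with law $Q_1$ in coordinate $i$ and $Q_0$ elsewhere. If $b$ is the Bhattacharyya coefficient of $Q_0$ and $Q_1$, then $B_{ik}=b^2$. Without trimming, (3) becomes $Kb^2\le1+o(1)$, which is the threshold of [18].

## V. Conclusion

We have characterized when almost all of a large population of independent users can be de-anonymized by an adversary who knows the model. The criterion allows arbitrary record distributions, and it is attained by a minimum weight matching. It shows that a release can be almost completely exposed even though an attack on one user fails with probability about $1/e$, or $1/2$ when individual profiles are known. Any larger limiting failure probability forces a constant fraction of errors in every joint attack. We have not determined that fraction. We have also not characterized success for an adversary who must learn $P$, or for users whose records depend on one another.

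## Appendix

Two auxiliary lemmas are used in the proof of Theorem 3.3. In the profile model, write $W_i(y)=q_i(y)/\sum_kq_k(y)$.

*Lemma A.1:* For $0<\tau<1$,

$$\Pr\{W_{\pi(1)}(y_1)<\tau\}\le1-\alpha_K+\frac2{\log(1/\tau)}.$$

*Proof:* Fix optimal guesses $\widehat\pi(k)$. Let $V$ count the $k$ for which $\widehat\pi(k)=\pi(k)$ and $W_{\widehat\pi(k)}(y_k)<\tau$. Suppose first that the labels $\pi(k)$ are i.i.d. uniform. Given the records, $V$ is then a sum of independent indicators with means below $\tau$, so $\mathsf E\tau^{-V}\le2^K$.

The actual model is obtained by conditioning on the labels being distinct, an event of probability $K!/K^K\ge e^{-K}$. In that model, therefore, $\mathsf E\tau^{-V}\le(2e)^K$. Jensen's inequality gives $\mathsf EV\le2K/\log(1/\tau)$. Adding the expected number of wrong guesses proves the claim. □

*Lemma A.2:* Let $M$ be a symmetric nonnegative matrix, $\mu$ a positive probability vector, and $\varepsilon>0$. Suppose that $v^{\mathsf T}Mv\le\|v\|^2+\varepsilon$ whenever $0\le v\le\sqrt\mu$. Then one can delete a set of indices of $\mu$-measure at most $2\sqrt\varepsilon$ so that the remaining principal submatrix has norm at most $1+\sqrt\varepsilon$.

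*Proof:* Let $v$ maximize

$$v^{\mathsf T}Mv-(1+\sqrt\varepsilon)\|v\|^2+\varepsilon\,v^{\mathsf T}\sqrt\mu$$

over $0\le v\le\sqrt\mu$. The maximum is nonnegative, so $\sqrt\varepsilon\|v\|^2\le2\varepsilon$. Delete the indices with $v_j=\sqrt{\mu_j}$. Their measure is at most $\|v\|^2\le2\sqrt\varepsilon$.

At every other index the partial derivative is nonpositive, which gives $(Mv)_j<(1+\sqrt\varepsilon)v_j$. In particular $v_j>0$ there, and the Schur test applies. □

### A. Proof of Proposition 3.1

Note that $1\le m=o(K)$. Index the records by their true positions, $Y_i=y_{\pi^{-1}(i)}$, including those that are not observed. In the population model, condition for now on $x_1,\dots,x_K$ and define $B$ by (2).

Independently for each $i$, declare $i$ *kept* in such a way that $\Pr\{Y_i=y,\ i\text{ kept}\}=q_i'(y)$. The unconditional expected number of indices that are not kept is $\delta K$. By Markov's inequality, with probability tending to one there is a set $G$ of $K-m$ kept indices whose records are observed.

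Fix $\beta\in(0,1)$. The output of the attack is an injection $\sigma:H\to[K]$ with $|H|=K-m$, and its weight is at most that of the identity on $G$. Apart from an $o(1)$ term, the probability that it has at least $\beta K$ wrong edges is therefore at most

$$\sum_{G,H,\sigma}\mathsf E\left[\mathcal I\{G\text{ kept}\}\frac{\prod_{i\in H}s_{\sigma(i)}(Y_i)}{\prod_{i\in G}s_i(Y_i)}\right]. \tag{8}$$

The sum is over all sets $G,H$ of size $K-m$ and all injections with at least $\beta K$ wrong edges. Each expectation factors over $i$, with the following factors.

- For $i\in G\cap H$, the factor is at most $1$ if $\sigma(i)=i$, and equals $B_{i\sigma(i)}$ otherwise.
- For $i\in H\setminus G$, it is $\mathsf Es_{\sigma(i)}(Y_i)$. Its sum over the choices of $\sigma(i)$ is at most $1$.
- For $i\in G\setminus H$, it is at most $1+r_i$, where $r_i=\sum_kB_{ik}$.

We may assume that $\sum_ir_i\le K^2/m$. In the profile model this holds eventually, since $\sum_ir_i\le K\|B\|$. In the population model it holds with probability tending to one, since $\mathsf E\sum_ir_i\le K^2\|T\|^2=O(K)$. As $|G\setminus H|\le m$, the arithmetic–geometric mean inequality gives

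$$\prod_{i\in G\setminus H}(1+r_i)\le(1+K^2/m^2)^m=e^{o(K)}.$$

There are also only $e^{o(K)}$ choices of $G$ and $H$.

The arrows $i\to\sigma(i)$ with $i\in G\cap H$ and $\sigma(i)\ne i$ form vertex-disjoint directed cycles and paths. There are at least $\beta K-m$ arrows. Every path ends outside $G\cap H$, so there are at most $2m$ paths. Let $N_u$ be the sum of $\prod_{i\to k}B_{ik}$ over all systems of disjoint cycles and paths with $u$ arrows, no loops and at most $2m$ paths. Then (8) is at most $e^{o(K)}\sum_{u\ge\beta K-m}N_u$.

It suffices to show that, for every fixed $\theta\in(0,1)$ and uniformly in $u\le K$,

$$\mathsf EN_u\le\theta^{-u}\exp\left(-\frac{u(u-1)}{2K}+o(K)\right). \tag{9}$$

The expectation is over $x_1,\dots,x_K$ in the population model and is absent in the profile model. Indeed, choosing $\log(1/\theta)<\beta^2/4$ then makes the bound on (8) tend to zero, and $\beta$ is arbitrary.

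*Profile model.* We have $N_u=\sum\operatorname{per}B[J,I]$, summed over row and column sets with $|J|=|I|=u$ and $|I\setminus J|\le2m$. We use the Gaussian representation of permanents, as is done for permutation mixtures in [21]. Let $|B|=(B^2)^{1/2}$. The matrix

$$\begin{pmatrix}|B|&B\\B&|B|\end{pmatrix}$$

is positive semidefinite, so it is the covariance of a circular complex Gaussian vector $(\phi,\psi)$. By Wick's formula,

$$\operatorname{per}B[J,I]=\mathsf E\prod_{i\in J}\phi_i\prod_{k\in I}\overline{\psi_k}\le\frac12\mathsf E\prod_{i\in J}|\phi_i|^2+\frac12\mathsf E\prod_{k\in I}|\psi_k|^2.$$

Each $J$ is paired with $e^{o(K)}$ sets $I$, and conversely. Maclaurin's inequality gives

$$\sum_{|J|=u}\prod_{i\in J}|\phi_i|^2\le\frac{(K)_u}{K^u}\,\frac{\|\phi\|^{2u}}{u!}\le e^{-u(u-1)/(2K)}\,\theta^{-u}e^{\theta\|\phi\|^2}.$$

Finally, $\mathsf Ee^{\theta\|\phi\|^2}=\prod_j(1-\theta\sigma_j(B))^{-1}$. This is $e^{o(K)}$, because $\limsup\theta\|B\|<1$ and $\sum_j\sigma_j(B)\le\sqrt K\|B\|_F=o(K)$. The same bounds hold for $\psi$, and (9) follows.

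*Population model.* Let $M=KTT^{\mathsf T}$. For $i\neq k$,

$$B_{ik}=\frac{(TT^{\mathsf T})(x_i,x_k)}{\sqrt{P_X(x_i)P_X(x_k)}}.$$

As in [10], a cycle with $r$ arrows has expected weight $K^{-r}\operatorname{tr}M^r$. A path with $r$ arrows has expected weight at most $K^{-r}\|M\|^r$. Distinct components have independent weights.

Consider systems with $n_r$ cycles and $n_r'$ paths of each length $r$, occupying $v\ge u$ vertices in total. There are $(K)_v/\prod_r(r^{n_r}n_r!\,n_r'!)$ of them. Summing over the $n_r$ and $n_r'$, we obtain, for every $z\in(0,1]$,

$$\mathsf EN_u\le e^{-u(u-1)/(2K)}\,\theta^{-u}z^{-2m}\exp\left(\sum_{r\ge2}\frac{\theta^r\operatorname{tr}M^r}r+zK\sum_{r\ge1}\theta^r\|M\|^r\right).$$

By (1), $\limsup\|M\|\le1$ and $\operatorname{tr}M^2=o(K)$. Also $\operatorname{tr}M^r\le\|M\|^{r-2}\operatorname{tr}M^2$. Taking $z=m/K$ proves (9). □

### B. Proof of Lemma 3.2

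Let $Y_i\sim q_i$ be the independent records. For $i\ne k$, draw an arrow $i\to k$ if $i,k\in\mathcal C(Y_i)$, and give it weight

$$a_{ik}=q_k(Y_i)/q_i(Y_i)\in[1/D,D].$$

Put $a_{ii}=1$, and let all other entries of $a$ be zero. The rows of $a$ are independent, and every out-degree is at most $D$. For $i\ne k$,

$$B_{ik}=\mathsf E\sqrt{a_{ik}},\qquad D^{-1/2}B_{ik}\le\Pr\{i\to k\}\le D^{1/2}B_{ik}. \tag{10}$$

The matrix $B$ is symmetric, and its row sums are at most $D^{3/2}$.

*Step 1: The permanent is subexponential.* Attach the tag $i$ to $Y_i$ if $i\notin\mathcal C(Y_i)$, and an empty tag otherwise. Let $\widetilde Y_i$ be the tagged record and $\widetilde q_i$ its law. Then $a_{ik}=\widetilde q_k(\widetilde Y_i)/\widetilde q_i(\widetilde Y_i)$ for all $i,k$. Given the shuffled tagged records, the posterior probability of the true permutation is thus $1/\operatorname{per}a$. Hence $\mathsf E\log\operatorname{per}a$ is the conditional entropy of $\pi$.

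Each tagged record has at most $D$ possible owners, and its owner can be guessed with error probability $\varepsilon\le1-\alpha_K$. Let $h$ be the binary entropy function. Subadditivity and Fano's inequality give

$$\mathsf E\log\operatorname{per}a\le K\big(h(\varepsilon)+\varepsilon\log D\big)=o(K). \tag{11}$$

*Step 2: There are few short cycles.* Let $V$ count the pairs $\{i,k\}$ joined by arrows in both directions. By (10), $\mathsf EV\ge\|B\|_F^2/(2D)$. We can greedily select at least $V/(2D)$ disjoint pairs, so

$$\operatorname{per}a\ge(1+D^{-2})^{V/(2D)}.$$

Now (11) gives $\|B\|_F^2=o(K)$, the first claim in (4). Consequently

$$\operatorname{tr}B^r\le\|B\|^{r-2}\|B\|_F^2=o(K)\qquad\text{for each fixed }r\ge2. \tag{12}$$

Consider the undirected multigraph with one edge for each arrow. We claim that its expected number of cycles of any fixed length is $o(K)$. For length two this follows from (10) and (12).

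For a longer cycle, fix the directions of its edges. Call a vertex a source if both of its cycle edges leave it. The probability that the cycle is present factors over its vertices. For a source with neighbors $k\ne k'$,

$$\sum_i\Pr\{i\to k,\ i\to k'\}\le\sum_{y:\,k,k'\in\mathcal C(y)}\ \sum_{i\in\mathcal C(y)}q_i(y)\le D^2B_{kk'}.$$

No two sources are adjacent. Sum over the sources and apply (10) to the other edges. The expected count is then at most a constant times $\operatorname{tr}B^r$, where $r\ge2$ is the number of vertices that are not sources. The claim follows from (12).

*Step 3: Open paths are controlled by the permanent.* For $|J|=|I|=m$, let $Z_{J,I}$ be the permanent of $a$ with rows $J$ and columns $I$ deleted. Put $Z_m=\sum_{J,I}Z_{J,I}$.

Listed in uniformly random order, the tagged records of the users outside $J$ have probability mass function

$$Q_J(z_1,\dots,z_{K-m})=\frac{\operatorname{per}\,[\widetilde q_k(z_j)]_{j\le K-m,\ k\notin J}}{(K-m)!}.$$

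The ratio $Z_{J,I}/Z_{J,J}$ is exactly $Q_I/Q_J$ evaluated at these records. Its expectation is therefore at most one. Since $a$ has unit diagonal, $Z_{J,J}\le\operatorname{per}a$. Hence

$$\mathsf E\,\frac{Z_m}{\operatorname{per}a}\le\binom Km^2. \tag{13}$$

For a directed path $\gamma$, let $a(\gamma)$ be the product of the weights of its arrows. Every family of $m$ vertex-disjoint directed paths contributes a distinct term $\prod_\gamma a(\gamma)$ to $Z_m$. To see this, let $J$ be the last vertices and $I$ the first vertices, and use the diagonal entries off the paths.

Suppose now that the second claim in (4) fails. Along a subsequence, the maximum in (4) is then at least $2cK$ for some $c>0$. We will find enough disjoint paths to contradict (11) and (13).

*Step 4: A reversible measure on walks.* Put $\rho=1+c$, and let $f$ maximize $f^{\mathsf T}Bf-\rho\|f\|^2$ over $[0,1]^K$. Then $F=f^{\mathsf T}Bf$ satisfies

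$$cK\le F\le D^{3/2}K.$$

On $U=\{i:f_i>0\}$, first-order optimality gives

$$g_i:=(Bf)_i/f_i\ge\rho.$$

Fix an integer $\ell$, to be chosen in Step 7 in terms of $c$ and $D$ only. For a walk $\gamma=(v_0,\dots,v_\ell)$ in $U$, put

$$\omega(\gamma)=\frac{f_{v_0}f_{v_\ell}}{g_{v_1}\cdots g_{v_{\ell-1}}}\le\rho^{-(\ell-1)}.$$

Consider the Markov chain on $U$ that starts at $i$ with probability $f_i(Bf)_i/F$. From $i$, it moves to $k\ne i$ and emits the mark $y$ with probability $\sqrt{q_i'(y)q_k'(y)}\,f_k/(Bf)_i$. A walk $\gamma$ with marks $z_0,\dots,z_{\ell-1}$ has probability

$$\frac{\omega(\gamma)}F\prod_{t=0}^{\ell-1}\sqrt{q'_{v_t}(z_t)\,q'_{v_{t+1}}(z_t)}. \tag{14}$$

This law is invariant under reversal of the walk and its marks.

Define

$$\xi_t=\log\frac{q_{v_{t+1}}(z_t)}{q_{v_t}(z_t)},\qquad S_t=\sum_{j<t}\xi_j,\qquad d(i)=\mathsf E[\xi_0\mid v_0=i].$$

We use the forward–backward martingale decomposition of Lyons and Zheng [22]. The variables $\xi_t-d(v_t)$ are martingale differences. By reversibility, so are the variables $-\xi_t-d(v_{t+1})$, read in reverse order. Each has variance at most $\log^2D$.

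By Kolmogorov's maximal inequality, with probability at least $1/2$ both martingales stay within $2\sqrt\ell\log D$ of zero. Moreover,

$$2S_t+d(v_t)-d(v_0)=\sum_{j<t}\big(\xi_j-d(v_j)\big)-\sum_{j<t}\big(-\xi_j-d(v_{j+1})\big).$$

The last sum is a difference of two values of the backward martingale, and $|d|\le\log D$. Therefore

$$\Pr\left\{\max_{t\le\ell}|S_t|\le R\right\}\ge\frac12,\qquad R=4\sqrt\ell\log D. \tag{15}$$

*Step 5: First moment.* From now on, a *path* is a directed path with $\ell$ arrows and distinct vertices in $U$, present in the random graph. Put

$$u(\gamma)=\omega(\gamma)\sqrt{a(\gamma)}.$$

Call a path *balanced* if every initial segment has weight in $[e^{-R},e^R]$. Call it *good* if it is balanced and meets no undirected cycle of length at most $2\ell$.

By independence of the records and (14),

$$\mathsf E\sum_{\gamma\text{ balanced}}u(\gamma)=F\cdot\Pr\left\{v_0,\dots,v_\ell\text{ distinct},\ \max_t|S_t|\le R\right\}. \tag{16}$$

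A walk with a repeated vertex contains a closed subwalk of length at least two. By (12) and the bounded row sums, the sum of $\prod_tB_{v_tv_{t+1}}$ over such walks is $o(K)$. Thus (15) shows that (16) is at least $F/2-o(K)$.

Next condition on the presence of a specified cycle of length at most $2\ell$. This event depends only on the records of its vertices. Split a path that meets the cycle at its first vertex on the cycle. The preceding arrows use records off the cycle. Since $\sum_i\Pr\{i\to k\}\le D^2$, the expected number of possible initial parts is bounded in terms of $D$ and $\ell$. Each has at most $D^\ell$ continuations.

By Step 2, the expected number of paths that meet a short cycle is therefore $o(K)$. As $u(\gamma)\le D^{\ell/2}$, we conclude that, for large $K$,

$$\mathsf E\sum_{\gamma\text{ good}}u(\gamma)\ge cK/3. \tag{17}$$

*Step 6: Second moment.* Suppose that two good paths $\gamma$ and $\gamma'$ meet. Their union has at most $2\ell$ edges, so it contains no cycle. Hence $\gamma'$ consists of an initial part off $\gamma$, a segment of $\gamma$, and a final part off $\gamma$. Either outer part may be empty, and the segment may be a single vertex.

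Condition on the records of the vertices of a balanced path $\gamma$. We bound the expected sum of $u(\gamma')$ over all paths $\gamma'$ of this form. There are at most $(\ell+1)^3$ choices for the shared segment and its position in $\gamma'$. The vertices of $\gamma'$ are distinct, so the expectation factors. We may then drop the distinctness constraints and sum the three parts separately.

- The shared segment contributes at most $e^R$, since $\gamma$ is balanced and all factors $f_i$ and $1/g_i$ are at most one.
- A nonempty initial part entering $\gamma$ at $k$ contributes at most $(Bf)_k\le D^{3/2}$. This follows by summing over its vertices from the start and using $(Bf)_i/g_i=f_i$.
- For a nonempty final part, the sum of $\sqrt{a_{ik}}$ over its first arrow $i\to k$ is at most $D^{3/2}$. The remaining factors have expected sum at most $f_k\le1$, by the same identity.

The total is at most $(\ell+1)^3D^3e^R$.

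Let $u_i$ be the sum of $u(\gamma)$ over the good paths through $i$. Two paths share at most $\ell+1$ vertices, and (16) is at most $F$. Therefore

$$\mathsf E\sum_iu_i^2\le AK,\qquad A=(\ell+1)^4D^{9/2}e^R. \tag{18}$$

*Step 7: Many disjoint paths.* Put $\kappa=c^2/(36A)$, which is less than one, and let

$$X=\sum_{\gamma\text{ good}}u(\gamma)-\Big(\kappa K\sum_iu_i^2\Big)^{1/2}.$$

By (17) and (18), $\mathsf EX\ge cK/6$. Also $X\le D^{3\ell/2}K$ always. Hence the event $\mathcal E=\{X\ge cK/12\}$ has probability at least $p=cD^{-3\ell/2}/12$, a positive constant independent of $K$.

Suppose that $\mathcal E$ occurs, and take any set of at most $\kappa K$ vertices. By the Cauchy–Schwarz inequality, the good paths that avoid this set satisfy $\sum u(\gamma)\ge cK/12$. Every good path has $a(\gamma)\ge e^{-R/2}\rho^{\ell-1}u(\gamma)$. These paths therefore satisfy

$$\sum a(\gamma)\ge wK,\qquad w=\frac c{12}e^{-R/2}\rho^{\ell-1}.$$

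Let $m=\lfloor\kappa K/(\ell+1)\rfloor$. Choosing $m$ disjoint paths one after another, and then forgetting their order, shows that on $\mathcal E$

$$Z_m\ge\frac{(wK)^m}{m!}\ge w^m\binom Km\ge\left(\frac{wm}{eK}\right)^m\binom Km^2.$$

Now $w\kappa/(\ell+1)=\rho^\ell e^{-O(\sqrt\ell)}$, with constants depending only on $c$ and $D$. Fix $\ell$ so that this quantity exceeds $2e^2$. For large $K$, we then have $Z_m\ge e^m\binom Km^2$ on $\mathcal E$.

By (13) and Markov's inequality, $\operatorname{per}a\ge e^{m/2}$ with probability at least $p-e^{-m/2}$. Since $\operatorname{per}a\ge1$ always,

$$\mathsf E\log\operatorname{per}a\ge(p-e^{-m/2})\,m/2.$$

The right side grows linearly in $K$, contradicting (11). □

### C. Proof of Theorem 3.3

Proposition 3.1 shows that an admissible trimming suffices. For the converse, suppose that $\alpha_L\to1$, so that $\alpha_K\to1$.

*Profile model.* Fix $\tau\in(0,1/2)$ and let $\mathcal C(y)=\{i:W_i(y)\ge\tau\}$. Lemma 3.2 applies with $D=\lceil1/\tau\rceil$. By Lemma A.1, the corresponding functions $q_i'$ lose average mass at most $2/\log(1/\tau)+o(1)$.

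Apply Lemma A.2 to (4), with $\mu$ uniform and $v=f/\sqrt K$. It shows that setting $q_i'=0$ for $o(K)$ users makes $\|B\|\le1+o(1)$. We still have $\|B\|_F^2=o(K)$. Letting $\tau$ tend to zero sufficiently slowly gives an admissible trimming.

*Population model: necessity of (5).* Let $S=K^{-1}\sum_i\Lambda(x_i,y_1)$. This is the likelihood ratio of $(x_1,\dots,x_K,y_1)$ against the product of its marginals. Hence $\Pr\{S<\sqrt\tau\}\le\sqrt\tau$. Also,

$$\Lambda(x_{\pi(1)},y_1)/K=S\cdot W_{\pi(1)}(y_1).$$

Applying Lemma A.1 conditionally on $x_1,\dots,x_K$ gives

$$P\{\Lambda<\tau K\}\le1-\alpha_K+\frac4{\log(1/\tau)}+\sqrt\tau.$$

This proves (5).

*Necessity of (6).* Fix $\tau$ and put

$$\lambda(x,y)=\sqrt{\Lambda(x,y)}\ \mathcal I\{\tau K\le\Lambda(x,y)\le K/\tau\},\qquad b(x,x')=\sum_yP_Y(y)\lambda(x,y)\lambda(x',y).$$

Then $0\le b\le1$, and

$$(T_\tau T_\tau^{\mathsf T})(x,x')=\sqrt{P_X(x)P_X(x')}\ b(x,x').$$

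Since $\sum_xP_X(x)\Lambda(x,y)=1$, for every $y$ we have

$$P_X\{x:\lambda(x,y)>0\}\le\frac1{\tau K},\qquad\sum_xP_X(x)\lambda(x,y)\le\frac1{\sqrt{\tau K}}. \tag{19}$$

Fix an integer $D\ge\tau^{-2}$. Given $x_1,\dots,x_K$, let $\mathcal C(y)=\{i:\lambda(x_i,y)>0\}$ if this set has at most $D$ elements. Otherwise let $\mathcal C(y)$ be empty. Let $B$ be the resulting matrix in Lemma 3.2.

The conditional accuracy tends to one in probability. Lemma 3.2 holds along every sequence of instances, so both quantities in (4), divided by $K$, tend to zero in probability. After this division they lie in $[0,D^{3/2}]$, so they also tend to zero in mean.

For $i\ne k$ we have $B_{ik}\le b(x_i,x_k)$. The difference comes from those $y$ for which at least $D-1$ other indices $j$ have $\lambda(x_j,y)>0$. By (19) and Markov's inequality,

$$\mathsf E\sum_{i\ne k}\big(b(x_i,x_k)-B_{ik}\big)\le K^2\cdot\frac1{\tau K}\cdot\frac1{\tau(D-1)}=\frac K{\tau^2(D-1)}.$$

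It follows that

$$(K-1)\|T_\tau\|_4^4=\frac1K\mathsf E\sum_{i\ne k}b(x_i,x_k)^2\le o(1)+\frac2{\tau^2(D-1)}.$$

For $0\le v\le\sqrt{P_X}$, take $f_i=v(x_i)/\sqrt{P_X(x_i)}$ in (4) and take expectations. Uniformly in $v$, we obtain

$$(K-1)\|T_\tau^{\mathsf T}v\|^2-\|v\|^2\le o(1)+\frac1{\tau^2(D-1)}.$$

Since $D$ can be arbitrarily large, (6) follows.

*From (5) and (6) to an admissible trimming.* Fix $\tau$. Apply Lemma A.2 with $M=KT_\tau T_\tau^{\mathsf T}$ and $\mu=P_X$. It gives a set $E\subset\mathsf X$ with $P_X(E)\to0$ such that, after the rows in $E$ are deleted, $T_\tau$ has norm at most $(1+o(1))/\sqrt K$. Let

$$P'(x,y)=P(x,y)\,\mathcal I\{x\notin E,\ \Lambda(x,y)\ge\tau K\}.$$

Its matrix $T$ is obtained from $T_\tau+T_+$ by setting the rows in $E$ to zero, where $T_+=\sqrt P\,\mathcal I\{\Lambda>K/\tau\}$. We have

$$\sum_yT_+(x,y)\sqrt{P_Y(y)}\le\sqrt{\tau/K}\,\sqrt{P_X(x)},$$

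and the same inequality holds with the roles of $x$ and $y$ exchanged. The Schur test gives $K\|T_+\|^2\le\tau$. As $\|T_+\|_F\le1$, we also have $K\|T_+\|_4^4\le\tau$.

Deleting rows increases neither norm. The triangle inequality now yields

$$\limsup\sqrt K\|T\|\le1+\sqrt\tau,\qquad\limsup K\|T\|_4^4\le\tau.$$

The discarded mass is at most $P\{\Lambda<\tau K\}+o(1)$. By (5), letting $\tau\to0$ sufficiently slowly gives an admissible trimming. □

### D. Proof of Corollary 3.4

Take an admissible trimming from Theorem 3.3, with mass $1-\delta$.

In the profile model, $K\alpha_1=\sum_y\max_iq_i(y)$. For each $y$,

$$\sum_iq_i'(y)\le\sqrt{\max_iq_i(y)}\ \sum_i\sqrt{q_i'(y)}.$$

Summing over $y$ and using the Cauchy–Schwarz inequality gives

$$K^2(1-\delta)^2\le K\alpha_1\Big(K+\sum_{i,k}B_{ik}\Big)\le K^2\alpha_1(1+\|B\|).$$

By (3), $\liminf\alpha_1\ge1/2$.

In the population model, put $\Lambda'=P'/(P_XP_Y)$ and $N_y(t)=P_X\{x:\Lambda'(x,y)>t\}$. By (7),

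$$\alpha_1\ge\frac1K\sum_yP_Y(y)\int_0^\infty\left[1-(1-N_y(t))^K\right]dt\ge\sum_yP_Y(y)\int_0^\infty\Psi\big(KN_y(t)\big)N_y(t)\,dt.$$

The measure $P_Y(y)N_y(t)\,dt$ has total mass $1-\delta$. For independent $x,x'\sim P_X$ and $y\sim P_Y$,

$$\sum_yP_Y(y)\int_0^\infty N_y(t)^2dt=\mathsf E\min\{\Lambda'(x,y),\Lambda'(x',y)\}\le\mathsf E\sqrt{\Lambda'(x,y)\Lambda'(x',y)}.$$

The last expectation equals $\|T^{\mathsf T}\sqrt{P_X}\|^2$, which is at most $\|T\|^2$. Since $\Psi$ is convex and decreasing, Jensen's inequality gives

$$\alpha_1\ge(1-\delta)\,\Psi\left(\frac{K\|T\|^2}{1-\delta}\right).$$

By (1), $\liminf\alpha_1\ge\Psi(1)=1-1/e$. Examples One and Three attain the two bounds. □

### E. Proof of Proposition 3.5

By conditioning, it suffices to treat the profile model. Reveal $\pi(2),\dots,\pi(L)$ to the adversary, which can only help. An optimal guess then maximizes $q_i(y_1)$ over the unrevealed indices. Break ties in favor of the smallest index.

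Let $i^*$ be the maximizer over all indices, with the same rule for ties. We have $i^*\ne\pi(1)$ with probability $1-\alpha_1$. Given this event, $i^*$ is unrevealed with probability $(K-L)/(K-1)$. In that case the adversary chooses $i^*$ and errs. □
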